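# The Exact-Repair Tradeoff for Clustered Storage with $d=k$ Helpers and Cluster Size Dividing $k+1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributed storage system (DSS) with clusters, a node stores $\alpha$ symbols and is repaired with $\beta_I$ symbols from each node of its own cluster and $\beta_C\le\beta_I$ symbols from each outside helper. The tradeoff among these quantities is known for functional repair. This paper determines it for exact repair, over all linear and nonlinear codes, when the number $d$ of helpers equals the reconstruction threshold $k$ and the common cluster size divides $k+1$. The number of clusters and the choice of outside helpers are arbitrary, and clusters may be subdivided into equal groups to any depth. At each corner of the tradeoff, one explicit code minimizes the total repair traffic and the traffic across every level of the hierarchy simultaneously. For $\beta_I\ge\alpha$, the tradeoff between $\alpha$ and $\beta_C$ is also determined in two further settings: for all codes with $d=k$, unequal clusters and separate nodes, and for linear codes with any $d\ge k$ and a common cluster size dividing $d+1$.

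## I. Introduction

A DSS stores a file on $n$ nodes so that any $k$ of them recover it, and rebuilds a failed node from $d$ helpers. Dimakis et al. [2] found the tradeoff between storage and repair bandwidth for *functional* repair, in which the new node may hold different data. *Exact* repair restores the lost data themselves, and its tradeoff is harder to find. For homogeneous systems with $d=k$, layered codes [9] and determinant codes [10] were recently proved optimal by Tian [14]. For $d>k$, Tian [15] proved that cascade codes [11], [12] are optimal among linear codes.

Real nodes are grouped into clusters, and traffic between clusters is the expensive part of a repair. Sohn et al. [3] computed the functional-repair capacity of a cluster DSS with $d=n-1$. Wang, Wang and Luo [1] treated every $d\ge k$ and introduced separate nodes, which were studied further in [4]. They illustrated exact repair on a six-node example and left general constructions open.

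Exact codes for this model are known at minimum-storage and minimum-bandwidth points with $d=n-1$ [5]. The case $\beta_C=0$ belongs to the theory of local regeneration [17], and nonuniform downloads are also considered in [8]. The models of [6], [7] are different, because a helper cluster there combines its data before sending. To our knowledge, the exact-repair region in $(\alpha,\beta_I,\beta_C)$ has not been determined for any general family of cluster DSSs.

This paper proves the following results.

1. Let $d=k$ and let all clusters have size $R$, a proper divisor of $k+1$. Theorem 2 gives the whole exact-repair region, for any number of clusters and any regular hierarchy inside them, when nearer helpers may send at least as much as farther ones.
2. In that setting, the codes of Theorem 1 have the least total repair bandwidth allowed by their storage, and also the least cross-cluster bandwidth. Thus neither has to be traded against the other. Any field $\mathbb F$ with $|\mathbb F|>n$ and $R\mid|\mathbb F|-1$ suffices.
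3. Let $\beta_I\ge\alpha$, as in the example of [1]. Lemma 4 gives codes for every $d\ge k$ and every layout of clusters and separate nodes. Theorem 3 proves them optimal when $d=k$, and optimal among linear codes when the clusters have a common size dividing $d+1$.

The main new ingredient is Lemma 3. On $k+1$ nodes, one can use a layered code whose parity groups fill clusters one after another, like the horizontal selection of [1]. Lemma 3 extends this code to arbitrarily many clusters and arbitrary outside helpers, with no loss in any parameter. It uses the exterior-algebra view of determinant codes [12] and the coset evaluation points of [16].

The converses build on Tian's work. Lemma 1 is from [14], which develops a bound of Duursma [13], and the linear converse adapts [15]. Lemma 4 applies a dual form of the codes of [12] to cluster sums. Placing a regenerating code on cluster sums is an idea from [6].

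Section II sets up the problem. Section III contains the constructions and proofs, Section IV gives numerical examples, and Section V lists the cases that remain open.

## II. Preliminaries and Problem Formulation

### A. System Model

**Cluster DSS.** The $n$ nodes are partitioned into clusters of size at most $d+1$, where $k\le d\le n-1$. A separate node is a cluster of size one, as in [4]. The file is uniform on a finite set and has entropy $M>0$. Node $i$ stores a function $W_i$ of the file with $H(W_i)\le\alpha$, and any $k$ nodes determine the file. In particular, $M\le k\alpha$.

A failed node contacts all other nodes of its cluster, together with an *arbitrary* set of outside nodes that brings the number of helpers to $d$. Each helper sends a function of its own content, which may depend on the helper set. Its entropy is at most $\beta_I$ inside the cluster and at most $\beta_C$ outside. These messages must determine the lost content.

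**Hierarchical DSS.** Let $d=k$ and $K=k+1=QR$, and suppose that there are $L\ge Q\ge2$ clusters of size $R$. Fix integers
$$1=R_0<R_1<\dots<R_h=R<R_{h+1}=K,$$
each dividing the next. For $0\le\ell\le h$, the nodes are partitioned into *$\ell$-groups* of size $R_\ell$. These partitions are nested, and the $h$-groups are the clusters.

A helper has *level* $\ell$ if $\ell\le h$ is the largest index for which it lies outside the $\ell$-group of the failed node. Such a helper may send $\beta_\ell$. The traffic entering the $\ell$-group of the failed node is then
$$\gamma_\ell=\sum_{i=\ell}^{h}(R_{i+1}-R_i)\beta_i .$$
Thus $\gamma_0$ is the total bandwidth and $\gamma_h$ is the cross-cluster bandwidth. The case $h=0$ is the homogeneous DSS. The case $h=1$ is the cluster DSS of [1], with $\beta_0=\beta_I$ and $\beta_1=\beta_C$.

### B. An Entropy Inequality

The next lemma is inequality (9) of [14]. We recall its proof because we need it under a one-sided repair hypothesis.

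**Lemma 1.** *Let $W=(W_1,\dots,W_a)$ be finite random variables, and let $S_{ij}$ be a function of $W_i$ for $i<j$. Suppose that each $W_j$ is determined by $(S_{ij})_{i<j}$ and $W_{>j}$. Put $G=H(W)$, $A=\sum_iH(W_i)$ and $B=\sum_{i<j}H(S_{ij})$. Then, for every integer $m\ge0$,*
$$\binom{m+1}2G\le\binom m2A+B .$$

*Proof.* For each $j$,
$$\sum_{i<j}H(S_{ij})\ge H\big((S_{ij})_{i<j}\mid W_{>j}\big)\ge H(W_j\mid W_{>j})+\sum_{i<j}H(S_{ij}\mid W_{>i}).$$
Summing over $j$ gives $\sum_{i<j}H(S_{ij}\mid W_{>i})\le B-G$.

Given $W$, draw $Z_1,\dots,Z_a$ independently, with $Z_i$ following the conditional law of $W_{>i}$ given $W_i$. Let a subscript $Z$ denote conditioning on all the $Z_i$. Since $(W_i,Z_i)$ has the law of $(W_i,W_{>i})$, we have $B_Z\le B-G$ and $A_Z\le G$. Moreover, $I(W;Z)\le\sum_iI(W_i;Z_i)=A-G$, so $G_Z\ge2G-A$.

The claim is trivial for $m=0$. If it holds for $m$, apply it under each conditional law given $Z$ and average. This yields
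$$\binom{m+1}2(2G-A)\le\binom m2G+B-G,$$
which is the claim for $m+1$. ∎

**Lemma 2.** *Let $d=k$, and let $\Omega$ be a set of $k+1$ nodes that contains node $1$ and the whole clusters of nodes $2,\dots,a$. Let $B$ be the sum, over $1\le i<j\le a$, of the bandwidth allowed from $i$ to $j$. Then, for every integer $m\ge0$,*
$$ma\alpha\le\binom{m+1}2\big((k+1)\alpha-M\big)+B .\tag{1}$$

*Proof.* Repair each of the nodes $2,\dots,a$ from the rest of $\Omega$. Node $1$ is determined by the other $k$ nodes of $\Omega$. So Lemma 1 applies conditionally on the contents of $\Omega\setminus\{1,\dots,a\}$. After averaging, $G\ge M-(k+1-a)\alpha$ and $A\le a\alpha$, and (1) follows. ∎

### C. Problem Formulation

A tuple of file size, storage and bandwidths is *achievable* if it is a limit of positive multiples of the tuples of codes. The *exact-repair capacity* is the largest achievable $M$ for given storage and bandwidths. The *linear* capacity uses only codes whose stored data and messages are linear over a finite field.

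Storing independent files with several codes (*space sharing*) adds their tuples. The achievable tuples therefore form a convex cone, and the problem is to describe it.

## III. Analysis of Exact Repair in Cluster DSSs

Subsections III-A and III-B concern the hierarchical DSS. Subsection III-C treats general clusters with $\beta_I\ge\alpha$.

### A. Terminologies

**Frames.** For $\ell\le h$, an *$\ell$-frame* is an $\ell$-group. An *$(h+1)$-frame* is any union of $Q$ clusters. Every $(\ell+1)$-frame thus consists of $Q_\ell=R_{\ell+1}/R_\ell$ of the $\ell$-groups.

**Horizontal blocks.** Fix an integer $1\le t\le K$ and write
$$t-1=\sum_{\ell=0}^hj_\ell R_\ell,\qquad 0\le j_\ell<Q_\ell .$$
A $0$-frame has one block, which contains its only node. A block of an $(\ell+1)$-frame is a triple $(D,z,p)$, where $D$ is a set of $j_\ell$ of its $\ell$-groups, $z\notin D$ is another of its $\ell$-groups, and $p$ is a block of $z$. This block *contains* the nodes of $p$ and all nodes of the groups in $D$. Different triples count as different blocks even if they contain the same nodes.

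An $(h+1)$-frame has
$$b=K\prod_{\ell=0}^h\binom{Q_\ell-1}{j_\ell}$$
blocks, each containing $t$ nodes. For every $\ell$, a block consists of $m=\lfloor t/R_\ell\rfloor$ whole $\ell$-groups and $t-mR_\ell$ nodes of one more. The number of ordered pairs of its nodes lying in different $\ell$-groups is $t^2-mR_\ell^2-(t-mR_\ell)^2$. This equals
$$P_\ell(t):=\max_{m\in\mathbb Z_{\ge0}}\big(2mR_\ell t-m(m+1)R_\ell^2\big),\tag{2}$$
since the maximum is attained at $m=\lfloor t/R_\ell\rfloor$. We use (2) for real $t$ as well. The function $P_\ell$ is affine between consecutive integers.

**Labels.** Let $\mathbb F$ be a finite field with $|\mathbb F|>n$ and $R\mid|\mathbb F|-1$. Identify the nodes with distinct elements of $\mathbb F^*$ so that the $\ell$-groups are cosets of the group of $R_\ell$-th roots of unity. Each $\ell$-group is then the set of roots of some $x^{R_\ell}-y$, and we refer to it by its *label* $y$. For a node $i$ of a frame $\Omega$, put
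$$e_i(x)=\prod_{i'\in\Omega\setminus\{i\}}(x-i').$$

**Alternating polynomials.** Fix $\ell$. Let $\Lambda^j$ be the span of the determinants $\det(w_a^{n_c})_{1\le a,c\le j}$ with $0\le n_c<Q_\ell$, where $\Lambda^0=\mathbb F$ and $\Lambda^j=0$ for $j<0$. This is the $j$-th exterior power of the space $\Lambda^1$ of polynomials of degree less than $Q_\ell$. Consequently, evaluation on the $j$-subsets of any $Q_\ell$ distinct points, each subset taken in a fixed order, gives coordinates on $\Lambda^j$.

For $g\in\Lambda^1$ and $v\in\Lambda^j$, let
$$(g\wedge v)(w_0,\dots,w_j)=\sum_{a=0}^j(-1)^ag(w_a)\,v(w_0,\dots,\widehat{w_a},\dots,w_j).$$
Let $\iota$ take the coefficient of the $(Q_\ell-1)$-th power of the first variable, and let $\iota_c$ substitute $c$ for the first variable. These are contractions, so
$$\iota(g\wedge v)=(\iota g)v-g\wedge\iota v,\qquad \iota_c(g\wedge v)=g(c)v-g\wedge\iota_cv,\tag{3}$$
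and $\iota^2=0$, $\iota\iota_c=-\iota_c\iota$. The kernel of $\iota$ on $\Lambda^j$ has dimension $\binom{Q_\ell-1}{j}$ and equals $\iota\Lambda^{j+1}$. The same notation applies to polynomials with vector coefficients.

### B. The Tradeoff with No Separate Nodes

The following lemma gives a single system of parity checks that takes the layered form on every frame.

**Lemma 3.** *For $0\le\ell\le h+1$ there are $\mathbb F$-spaces $X,Y$, a bilinear map $\mu:\mathbb F[x]_{<R_\ell}\times X\to Y$ and a linear map $\varepsilon:Y\to X$ with the following properties.*

*(a) $\varepsilon\mu(\varphi,\xi)=\operatorname{lc}(\varphi)\,\xi$, where $\operatorname{lc}(\varphi)$ is the coefficient of $x^{R_\ell-1}$.*

*(b) For every $\ell$-frame $\Omega$, the space $Y$ has coordinates indexed by the blocks of $\Omega$ such that, for each $i\in\Omega$, $\mu(e_i,X)$ is the set of vectors supported on the blocks containing $i$.*

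*(c) For $f\in\Omega$, let $Y_f$ be the set of vectors whose coordinates vanish on all blocks containing $f$. If $\ell\ge1$ and $i\in\Omega$ lies outside the $(\ell-1)$-group of $f$, then $\mu(e_i,\varepsilon Y_f)\subseteq Y_f$.*

*Proof.* Since $\operatorname{lc}(e_i)=1$, property (a) makes $\mu(e_i,\cdot)$ injective. Hence (a) and (b) imply that $\dim X$ is the number of blocks containing a given node.

For $\ell=0$, take $X=Y=\mathbb F$, $\mu(\varphi,\xi)=\varphi\xi$ and $\varepsilon=\mathrm{id}$. Given $(X,Y,\mu,\varepsilon)$ for $\ell\le h$, we construct $(X',Y',\mu',\varepsilon')$ for $\ell+1$. Write $j=j_\ell$. Let $\mathcal Z$ be the space of polynomials in $z$ of degree less than $Q_\ell-j$, and let $\lambda$ take the coefficient of $z^{Q_\ell-j-1}$.

**Part 1: The construction.** Define
$$Y'=\Lambda^j\otimes\mathcal Z\otimes Y,$$
$$X'=\big\{(u,v)\in(\Lambda^{j-1}\otimes\mathcal Z\otimes Y)\oplus(\Lambda^j\otimes X):\ \iota u=0,\ \ \iota v=\varepsilon\lambda u\big\}.$$
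Elements of $Y'$ are $Y$-valued polynomials $\Psi(w_1,\dots,w_j;z)$. Put
$$\varepsilon'\Psi=(\iota\Psi,\ \varepsilon\lambda\Psi).$$
This lies in $X'$ because $\iota^2=0$ and $\iota$ commutes with $\varepsilon\lambda$. Choosing first $u$ and then $v$ gives
$$\dim X'=\binom{Q_\ell-1}{j-1}(Q_\ell-j)\dim Y+\binom{Q_\ell-1}{j}\dim X.\tag{4}$$
This is the number of blocks $(D,z,p)$ containing a given node. The first term counts those for which its group is in $D$, and the second those for which its group is $z$.

For $\varphi\in\mathbb F[x]_{<R_{\ell+1}}$, let $\varphi_y$ be the remainder of $\varphi$ modulo $x^{R_\ell}-y$. It has degree less than $Q_\ell$ in $y$. Let $\bar\varphi(y)$ be its coefficient of $x^{R_\ell-1}$, so that $\iota\bar\varphi=\operatorname{lc}(\varphi)$. Set
$$\Delta(w_0,\dots,w_j)=\sum_{a=0}^j(-1)^a\mu\big(\varphi_{w_a},\,v(w_0,\dots,\widehat{w_a},\dots,w_j)\big)\in\Lambda^{j+1}\otimes Y$$
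and
$$\mu'\big(\varphi,(u,v)\big)=\bar\varphi\wedge u+\Theta,\qquad \Theta=\frac{\Delta(z,w_1,\dots,w_j)}{\prod_{a=1}^j(z-w_a)}.\tag{5}$$

Alternating polynomials are exactly the products of the Vandermonde determinant with symmetric polynomials. So $\Theta$ is a polynomial and is alternating in $w_1,\dots,w_j$. Its degree is less than $Q_\ell-j$ in $z$ and less than $Q_\ell-1$ in each $w_a$. Thus $\Theta\in Y'$ and $\iota\Theta=0$. As the denominator is monic in $z$, we also have $\lambda\Theta=\iota\Delta$.

**Part 2: Property (a).** Let $\Psi$ be the vector (5). By (3) and $\iota u=0$, we have $\iota\Psi=\operatorname{lc}(\varphi)u$. The induction hypothesis gives $\varepsilon\Delta=\bar\varphi\wedge v$, and therefore
$$\varepsilon\lambda\Psi=\bar\varphi\wedge\varepsilon\lambda u+\iota(\bar\varphi\wedge v)=\bar\varphi\wedge\iota v+\operatorname{lc}(\varphi)v-\bar\varphi\wedge\iota v=\operatorname{lc}(\varphi)v .$$

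**Part 3: Property (b).** Let $\Gamma$ be the set of labels of the $\ell$-groups in an $(\ell+1)$-frame $\Omega$. Define the coordinate of $\Psi$ at $(D,z,p)$ to be the $p$-coordinate of $\Psi(D;z)\in Y$, in the coordinates belonging to the frame $z$. For each $D$, the $Q_\ell-j$ points of $\Gamma\setminus D$ interpolate $\mathcal Z$. So these are coordinates on $Y'$.

Let $\varphi=e_i$, where $i$ belongs to the group with label $y$. Then $\varphi_w=0$ for $w\in\Gamma\setminus\{y\}$, and $\varphi_y$ is a scalar multiple of the polynomial $e_i$ of the frame $y$.

Suppose that $(D,z,p)$ does not contain $i$. Then $y\notin D$, so the value of (5) at $(D;z)$ is a scalar multiple of $\mu(\varphi_z,v(D))$. If $z\ne y$, this is zero. If $z=y$, then $p$ does not contain $i$, and the $p$-coordinate is zero by induction. Hence $\mu'(e_i,X')$ is supported on the blocks containing $i$. Injectivity and (4) show that it includes all vectors with such support.

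**Part 4: Property (c).** Let $c$ be the label of the $\ell$-group of $f$, and take $Y_f\subseteq Y$ with respect to the frame $c$. We claim that
$$Y'_f=\{\Psi:\ \iota_c\Psi=0\ \text{ and }\ \Psi(\,\cdot\,;c)\in\Lambda^j\otimes Y_f\}.\tag{6}$$
A block $(D,z,p)$ contains $f$ exactly when $c\in D$, or when $z=c$ and $p$ contains $f$. This proves the inclusion $\supseteq$.

Conversely, let $\Psi\in Y_f'$. For $D\ni c$, the polynomial $\Psi(D;z)$ vanishes at $Q_\ell-j$ points and so is zero. Interpolation on $\Gamma$ gives $\iota_c\Psi=0$. Now $\Psi(D;c)\in Y_f$ for every $j$-subset $D$ of $\Gamma$, and interpolation gives the second condition. This proves (6).

Let $(u,v)=\varepsilon'\Psi$ with $\Psi\in Y'_f$. By (6),
$$\iota_cu=0,\qquad\iota_cv=0,\qquad u(\,\cdot\,;c)\in\Lambda^{j-1}\otimes Y_f .$$
Let $\varphi=e_i$ with $i$ outside the group $c$, so that $\varphi_c=0$. The rule (3) gives $\iota_c(\bar\varphi\wedge u)=0$ and $\iota_c\Delta=0$. Being alternating, $\Delta$ vanishes when any one of its variables is set to $c$. So does $\Theta$, since its denominator remains a nonzero polynomial.

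The vector (5) is therefore killed by $\iota_c$. At $z=c$ it equals $\bar\varphi\wedge u(\,\cdot\,;c)$, which lies in $\Lambda^j\otimes Y_f$. By (6), it belongs to $Y'_f$. ∎

**Theorem 1.** *Consider a hierarchical DSS, so that $d=k$ and $R\mid K=k+1$. Let $\mathbb F$ be a finite field with $|\mathbb F|>n$ and $R\mid|\mathbb F|-1$. For every integer $2\le t\le K$, there is an $\mathbb F$-linear exact-repair code with*
$$\alpha=\frac{tb}K=t\prod_{\ell=0}^h\binom{Q_\ell-1}{j_\ell},\qquad M=(t-1)b,\qquad\gamma_\ell=\frac{\alpha}{t}P_\ell(t)\quad(0\le\ell\le h).$$
*Its repair messages do not depend on the helper set.*

*Proof.* Take Lemma 3 with $\ell=h+1$. Then $\dim Y=b$, and counting incidences gives $\alpha:=\dim X=tb/K$.

**Encoding procedure.** For an $X$-valued polynomial $F(x)=\sum_{a=0}^{k}\xi_ax^a$, put $\mu(F)=\sum_a\mu(x^a,\xi_a)$. The files are the polynomials with $\mu(F)=0$, and node $i$ stores $F(i)$. By (b), the map $F\mapsto\mu(F)$ is onto $Y$. Hence $M=K\alpha-b=(t-1)b$.

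By (a), $\varepsilon\mu(F)=\xi_k$. Every file thus has degree less than $k$, and any $k$ nodes recover it by interpolation.

**Repair procedure.** Suppose that $f$ fails. Fix an $(h+1)$-frame $\Omega\ni f$, which need not contain the outside helpers. Lagrange interpolation on $\Omega$ turns $\mu(F)=0$ into
$$\sum_{i\in\Omega}\frac{\mu(e_i,F(i))}{e_i(i)}=0.\tag{7}$$
Put $N=\varepsilon Y_f$ and, for $i\in\Omega\setminus\{f\}$,
$$N_i=\{\xi\in X:\mu(e_i,\xi)\in Y_f\}.$$
By (a), $N_i\subseteq N$ for all these $i$. By (c), $N_i=N$ when $i$ is outside the cluster of $f$.

Each intra-cluster helper $i$ sends $F(i)\bmod N_i$. Each outside helper $i$, whether in $\Omega$ or not, sends $F(i)\bmod N$. The newcomer now knows $F\bmod N$ at $k$ points and interpolates it. It thereby knows $F(i)\bmod N_i$ for *every* $i\in\Omega\setminus\{f\}$.

Equation (7) then yields $\mu(e_f,F(f))$ modulo $Y_f$. This vector is supported on the blocks containing $f$, so it is known completely. Applying $\varepsilon$ returns $F(f)$.

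**Bandwidth.** By (b), the codimension of $N_i$ is the number of blocks containing both $i$ and $f$. The blocks are invariant under the permutations of $\Omega$ that preserve the nested partitions. So this number depends only on the level $\ell$ of $i$, and we take it as $\beta_\ell$. Counting blocks together with an ordered pair of their nodes in different $\ell$-groups gives $K\gamma_\ell=bP_\ell(t)$. ∎

We call these codes *horizontal codes*. The value $t=1$ is also allowed in space sharing, where it stands for unused storage.

**Theorem 2.** *Consider a hierarchical DSS, so that $d=k$ and $R\mid K=k+1$, and let $\beta_0\ge\dots\ge\beta_h\ge0$. A tuple $(M,\alpha,\beta_0,\dots,\beta_h)$ with $M>0$ is achievable if and only if $M\le k\alpha$ and*
$$\gamma_\ell\ge\frac\alpha tP_\ell(t)\quad\text{for }0\le\ell\le h,\qquad\text{where }t=\frac{K\alpha}{K\alpha-M}.\tag{8}$$
*Linear codes achieve the whole region. The conditions are necessary even if the $\beta_\ell$ are not monotone.*

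*Proof.* **Part 1: Necessity.** In an $(h+1)$-frame, choose one node from each of the $a=K/R_\ell$ groups of size $R_\ell$. Each chosen node may download a total of $\gamma_\ell/R_\ell$ from the other chosen nodes, and these bandwidths are symmetric. Lemma 2 gives
$$ma\alpha\le\binom{m+1}2\frac{aR_\ell\alpha}{t}+\frac{a\gamma_\ell}{2R_\ell}.$$
Rearranging and maximizing over $m$ yields (8). The inequalities (1) are linear in the tuple, so they persist under scaling and limits.

**Part 2: Codes that ignore some levels.** Fix $\alpha$ and $M$, so that $1<t\le K$. The *profile* of a bandwidth vector is the piecewise linear function $g$ on $[1,K]$ that interpolates $g(R_\ell)=\gamma_\ell$ and $g(K)=0$. Its slope on $[R_\ell,R_{\ell+1}]$ is $-\beta_\ell$, so nonincreasing bandwidths have convex profiles. Let $g^*$ be the profile with equality in (8).

A horizontal code has $K\alpha-M=b$, $K\alpha=bt$ and $K\gamma_\ell=bP_\ell(t)$. Each $P_\ell$ is affine between consecutive integers. Hence space sharing between the codes for $\lfloor t\rfloor$ and $\lceil t\rceil$ achieves $g^*$.

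For $I\subseteq\{1,\dots,h\}$, apply the same construction to the hierarchy that retains only the group sizes $1$ and $R_\ell$, $\ell\in I$. Every helper set of the original system is allowed in this one. So we achieve the profile $g^I$ that interpolates $g^*$ at $1$, at $K$, and at the $R_\ell$ with $\ell\in I$.

Part 1 gives $g^I\ge g^*$. Taking $I$ to omit one level at a time shows that $g^*$ is convex. A nonnegative concave function with an interior zero vanishes identically, which gives the following fact.

$(*)$ If $g\ge g^*$ is affine on an interval and meets $g^*$ at an interior point, then $g=g^*$ on that interval.

**Part 3: Sufficiency.** Suppose that (8) holds. Among the nonnegative nonincreasing bandwidth vectors that are coordinatewise at most the given one and have profile $g\ge g^*$, choose one minimizing $g(1)$.

Then $g(1)=g^*(1)$. Otherwise, by $(*)$, $g>g^*$ on the first maximal affine piece of $g$, except possibly at its right endpoint. The common bandwidth on that piece could then be decreased slightly.

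Thus $g$ lies in the polytope of convex profiles that are at least $g^*$ and agree with it at $1$ and $K$. Consider a vertex of this polytope, and suppose that it has a breakpoint strictly above $g^*$. By $(*)$, the interiors of both adjacent affine pieces are strictly above $g^*$. The value at the breakpoint can then be moved slightly up or down, with the far endpoints of these pieces fixed. This is impossible at a vertex.

Hence every vertex is some $g^I$, and $g$ is achieved by space sharing. ∎

For the cluster DSS of [1], let $\gamma=(R-1)\beta_I+(K-R)\beta_C$. Solving (8) for $M$ gives the following formula.

**Corollary 1.** *Suppose that there are $L\ge Q\ge2$ clusters of size $R$, that $d=k=QR-1$, and that $\beta_I\ge\beta_C$. The exact-repair capacity is*
$$K\alpha-\max\left\{\alpha,\ \ \max_{m\ge1}\frac{K(2m\alpha-\gamma)}{m(m+1)},\ \ \max_{m\ge1}\frac{Q\big(2m\alpha-(Q-1)\beta_C\big)}{m(m+1)}\right\},\tag{9}$$
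*where $m$ ranges over the integers.*

Suppose that a symbol from a helper of level $\ell$ costs $c_\ell$, with $0\le c_0\le\dots\le c_h$. The cost of a repair is $\sum_\ell(c_\ell-c_{\ell-1})\gamma_\ell$, where $c_{-1}=0$. A horizontal code meets every inequality in (8) with equality. For its storage and file size, it therefore minimizes the repair cost for all such prices at once.

### C. The Cross-Cluster Tradeoff with Separate Nodes or More Helpers

Now let the cluster sizes be arbitrary, $d\ge k$ and $\beta_I\ge\alpha$. Let $q$ be the largest number of clusters, separate nodes included, whose total size is at most $k$. If $q=0$, an MDS code is repaired inside each cluster and the capacity is $k\alpha$. Assume from now on that $q\ge1$.

Put $s=d-k$ and $\sigma=s+1$. With the convention $0^0=1$, define
$$A_m=\sum_{i=0}^ms^{m-i}\binom qi,\qquad B_m=\sum_{i=1}^ms^{m-i}\binom{q-1}{i-1},\qquad M_m=kA_m-\binom q{m+1}.$$
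The definitions and Pascal's rule give
$$A_{m+1}=sA_m+\binom q{m+1},\qquad B_m+B_{m+1}=A_m,\qquad A_m-\sigma B_m=\binom{q-1}m.\tag{10}$$

**Lemma 4.** *For $0\le m\le q$ and every sufficiently large finite field, there is a linear exact-repair code with $\alpha=\beta_I=A_m$, $\beta_C=B_m$ and $M=M_m$.*

*Proof.* **Node vectors.** Fix spaces $U\subseteq V'\subseteq V$ of dimensions $s$, $s+q$ and $d$. We need vectors $v_i\in V$, one for each node, such that:

- the sum $\psi_c=\sum_{i\in c}v_i$ lies in $V'$ for every cluster $c$;
- any $d$ of the vectors form a basis of $V$;
- any $k$ of them form a basis modulo $U$.

The first condition defines a linear space of tuples. On a given set of nodes, it constrains only the sums over the whole clusters in that set. A $k$-set contains at most $q=\dim V'/U$ whole clusters. A $d$-set contains at most $q+s=\dim V'$, since deleting $s$ nodes breaks at most $s$ clusters.

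In either case, we can choose these sums independent (modulo $U$ for a $k$-set) and complete them to a basis. Each required determinant is therefore a nonzero polynomial on the linear space. Over a large field, they are all nonzero at some point.

**The algebra.** Let $\mathcal A$ be the graded algebra generated by $V'^*$ with the relations $\omega^2=0$ and $\omega\xi=-\xi\omega$, for $\omega\in U^\perp$ and $\xi\in V'^*$. For any complement $C$ of $U^\perp$ in $V'^*$, it is the signed tensor product of the free algebra on $C$ and the exterior algebra on $U^\perp$. Hence $\dim\mathcal A_m=A_m$. Multiplication $V'^*\otimes\mathcal A_m\to\mathcal A_{m+1}$ is surjective, and it is injective on $C\otimes\mathcal A_m$.

For $\psi\in V'$, evaluation at $\psi$ extends to an antiderivation $\partial_\psi$ of $\mathcal A$, since it kills the relations. It satisfies $\partial_\psi^2=0$ and
$$\partial_\psi(\xi a)=\xi(\psi)a-\xi\,\partial_\psi a\qquad(\xi\in V'^*).$$
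If $\psi\ne0$, choosing $\xi$ with $\xi(\psi)=1$ shows that the kernel of $\partial_\psi$ equals its image. By (10), its rank on $\mathcal A_m$ is then $B_m$. If $\psi=0$, its rank is zero.

**Encoding procedure.** Let $(u_a)$ be a basis of $V'$, with dual basis $(u_a^*)$. The files are the linear maps $F:V\to\mathcal A_m$ with
$$\sum_au_a^*\,F(u_a)=0.\tag{11}$$
They form a space of dimension $dA_m-A_{m+1}=M_m$. Node $i$ stores $F(v_i)$.

Suppose that $F$ vanishes on the span $V_T$ of $k$ node vectors. Then $F|_{V'}\in C\otimes\mathcal A_m$, where $C=(V_T\cap V')^\perp$ is a complement of $U^\perp$. So (11) forces $F|_{V'}=0$, and hence $F=0$. Thus any $k$ nodes determine the file.

**Repair procedure.** For a failure in cluster $c$, put $\psi=\psi_c$. Intra-cluster helpers send their contents, and outside helpers send $\partial_\psi F(v_i)$. The $d$ helper vectors span $V$, so the newcomer knows $\partial_\psi\circ F$. Applying $\partial_\psi$ to (11) gives
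$$F(\psi)=\sum_au_a^*\,\partial_\psi F(u_a).$$
The left side is the sum of the contents of cluster $c$. Subtracting the surviving contents completes the repair. ∎

**Theorem 3.** *Let $\beta_I\ge\alpha$ and $q\ge1$, and consider either*

*(i) the exact-repair capacity when $d=k$, with arbitrary clusters and separate nodes; or*

*(ii) the linear exact-repair capacity when $d\ge k$ and all clusters have a common size $R$ dividing $d+1$.*

*For $0\le\beta_C/\alpha\le1/\sigma$, the graph of the capacity divided by $\alpha$, as a function of $\beta_C/\alpha$, is the polygonal line through the points $(B_m/A_m,\ M_m/A_m)$, $m=0,\dots,q$. For larger $\beta_C$, the capacity is $k\alpha$.*

*Proof.* By Lemma 4, the line is achievable. By (10), it runs from abscissa $0$ to the point $(1/\sigma,k)$. It remains to find, for each $0\le m<q$, a linear upper bound on $M$ that is tight for codes $m$ and $m+1$.

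**Part 1: Case (i).** Let $\Omega$ be a set of $k+1$ nodes containing $q$ whole clusters of total size at most $k$. Choose node $1$ in $\Omega$ outside these clusters, and choose nodes $2,\dots,q+1$ one from each of them. Lemma 2 gives
$$(m+1)(q+1)\alpha\le\binom{m+2}2\big((k+1)\alpha-M\big)+\binom{q+1}2\beta_C .$$
For code $\nu$, the right side exceeds the left by $\frac12(\nu-m)(\nu-m-1)\binom{q+1}{\nu+1}$. This vanishes for $\nu=m,m+1$.

**Part 2: Rank inequalities in case (ii).** Let $\Omega$ be a union of $(d+1)/R\ge q+1$ clusters, and repair each of its nodes from the others. Regard the contents and messages as subspaces $S_{li}\subseteq W_l$ of the dual $E$ of the file space. Then $W_i\subseteq\sum_{l\ne i}S_{li}$.

After a field extension, choose distinct scalars $z_i$ for $i\in\Omega$. For $\tau\ge1$, put $\mathbf z_i=(1,z_i,\dots,z_i^{\tau-1})$, and for $l\notin I$ define
$$r_\tau(l,I)=\dim\sum_{i\in I}S_{li}\otimes\mathbf z_i,\qquad r_0(l,I)=0 .$$
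Lemmas 2 and 3 of [15] state that, for arbitrary subspaces $S_{li}\subseteq W_l$ and $\tau\ge1$,
$$\dim\Big(W_l\otimes\mathbf z_l+\sum_{i\in I}S_{li}\otimes\mathbf z_i\Big)=\dim W_l+r_{\tau-1}(l,I),\tag{12}$$
$$\sum_{i\in I}\big(r_\tau(l,I)-r_\tau(l,I\setminus\{i\})\big)\le(\tau+1)r_\tau(l,I)-\tau r_{\tau+1}(l,I).\tag{13}$$

For $0\le j\le q$, let $r_\tau(j)$ be the average of $r_\tau(l,I)$ over the choices with $|I|=j$ in which all $j+1$ nodes lie in different clusters of $\Omega$. Only cross-cluster messages occur, so $r_\tau(j)\le j\beta_C$. Define
$$x_\tau=q\beta_C-r_\tau(q),\qquad y_\tau=\sum_{j<q}\big(j\beta_C-r_\tau(j)\big),\qquad\delta_\tau=q(\alpha-\sigma\beta_C)-\tau(k\alpha-M).$$
Then $x_\tau,y_\tau\ge0$ and $y_0=\binom q2\beta_C$.

Choose nodes $i_1,\dots,i_q$ from different clusters of $\Omega$, and then a $k$-set $T\subset\Omega$ containing their clusters, all uniformly at random. Write $I_a=\{i_1,\dots,i_a\}$. Let $E_0$ be the span of the $W_l$ with $l\in T\setminus I_q$, so that $\dim E/E_0\ge M-(k-q)\alpha$. Summation defines a surjection
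$$\bigoplus_{i\in I_q}(W_i\otimes\mathbb F^\tau)\ \oplus\bigoplus_{l\in\Omega\setminus T}\Big(\sum_{i\in I_q}S_{li}\otimes\mathbf z_i\Big)\longrightarrow(E/E_0)\otimes\mathbb F^\tau .$$

Each repair relation of node $i_a$, with its terms from $T\setminus I_q$ dropped and then tensored with $\mathbf z_{i_a}$, belongs to the kernel. The $i_a$-components of these relations fill $W_{i_a}\otimes\mathbf z_{i_a}$. The $i_a$-components of the relations of earlier nodes lie in $\sum_{i\in I_{a-1}}S_{i_ai}\otimes\mathbf z_i$. By (12), the kernel therefore has dimension at least
$$\sum_{a=1}^q\big(\dim W_{i_a}+r_{\tau-1}(i_a,I_{a-1})-r_\tau(i_a,I_{a-1})\big).$$
Apply rank–nullity, use $\dim W_i\le\alpha$ and $|\Omega\setminus T|=\sigma$, and average. For $\tau\ge1$, we obtain
$$y_{\tau-1}\ge\delta_\tau+\sigma x_\tau+y_\tau.\tag{14}$$

Averaging (13) and summing over $|I|=1,\dots,q$ gives
$$(\tau+2)y_\tau\le(q-\tau-1)x_\tau+\tau(x_{\tau+1}+y_{\tau+1}).$$
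Combining this with (14) at $\tau+1$ yields
$$(q-\tau-1)x_\tau\ge2y_\tau+\tau\delta_{\tau+1}+\tau sx_{\tau+1}.\tag{15}$$

**Part 3: The supporting lines in case (ii).** For $m=q-1$, use the bound $\delta_q\le0$. It follows from (15) at $\tau=q-1$ if $q\ge2$, and from (14) if $q=1$. By (10), it is tight for codes $q-1$ and $q$.

For $m\le q-2$, start from $x_{m+1},y_{m+1}\ge0$. For $\tau=m,\dots,1$ in turn, bound $y_\tau$ by (14) and then $x_\tau$ by (15). Finally, bound $y_0$ by (14). All coefficients are nonnegative, and the result is
$$\binom q2\beta_C\ge\sum_{\tau=1}^{m+1}\kappa_\tau\delta_\tau,\tag{16}$$
with constants $\kappa_\tau>0$ depending only on $q,s,m$. This is an upper bound on $M$.

To check tightness for code $\nu\in\{m,m+1\}$, we exhibit numbers that make every step an equality. By (10), $\delta_\tau=(\nu+1-\tau)\binom q{\nu+1}$. Put $a_i=s^{\nu-i}\binom qi$ and
$$\hat x_\tau=\sum_{i=\tau+1}^\nu(i-\tau)a_i,\qquad\hat y_\tau=\sum_{j=\tau+1}^\nu(\delta_j+\sigma\hat x_j).$$
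Then $\hat x_{m+1}=\hat y_{m+1}=0$, and (14) holds with equality for $1\le\tau\le\nu+1$.

We have $sia_i=(q-i+1)a_{i-1}$ and $(\nu+1)\binom q{\nu+1}=(q-\nu)a_\nu$. So, for $0\le\tau\le\nu$,
$$\begin{aligned}2\hat y_\tau+\tau\delta_{\tau+1}+\tau s\hat x_{\tau+1}&=(\nu-\tau)(\nu+1)\binom q{\nu+1}+\sum_{i=\tau+1}^\nu(i-\tau-1)(i-\tau+si)a_i\\&=\sum_{i=\tau+1}^\nu(i-\tau)\big((i-\tau-1)+(q-i)\big)a_i=(q-\tau-1)\hat x_\tau .\end{aligned}$$
Thus (15) holds with equality too. Since $\hat x_0=qB_\nu$, the case $\tau=0$ gives $\hat y_0=\binom q2B_\nu$. Hence (16) is tight for code $\nu$. ∎

## IV. Numerical Results for Cluster DSSs

**Model configurations.** Let $R=4$, $k=d=11$ and $h=1$, with any number $L\ge3$ of clusters. For instance, $n=16$ can be realized over $\mathbb F_{17}$. The table lists horizontal codes. For comparison, it gives the per-helper bandwidth of the determinant code scaled to the same $M$ and $\alpha$, and the node size $\binom{k}{t-1}$ of that code before scaling.

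| $t$ | $M$ | $\alpha$ | $\beta_I$ | $\beta_C$ | Determinant code: scaled bandwidth | Determinant code: node size |
|---|---|---|---|---|---|---|
| 4 | 36 | 4 | 4 | 0 | 12/11 | 165 |
| 5 | 96 | 10 | 8 | 2 | 40/11 | 330 |
| 6 | 360 | 36 | 28 | 12 | 180/11 | 462 |
| 7 | 432 | 42 | 36 | 18 | 252/11 | 462 |
| 8 | 168 | 16 | 16 | 8 | 112/11 | 330 |
| 9 | 96 | 9 | 8 | 6 | 72/11 | 165 |

In each row, both codes have total bandwidth $(t-1)\alpha$. At $t=5$, the horizontal code uses 45% less cross-cluster traffic. Subdividing the clusters can reduce the node size further. If all $Q_\ell=2$, Theorem 1 gives $\alpha=t\le k+1$ at every corner.

**Comparison with functional repair.** For $R\le t\le2R$, the horizontal codes satisfy
$$M=(K-Q)\alpha+\binom Q2\beta_C.$$
The right side is a cut value in the information flow graphs of [1]. It arises when the data collector reads $Q-1$ whole clusters and $R-1$ further nodes, and one node in each whole cluster is a newcomer. These exact-repair codes therefore attain the functional-repair capacity.

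Elsewhere the two capacities can differ. In the configuration above, $(\alpha,\beta_I,\beta_C)=(6,2,1)$ has functional-repair capacity $54$ by [1], whereas (9) gives $50$.

**The six-node example.** For $(n,k,d,R)=(6,4,5,3)$ we have $q=s=1$. Lemma 4 with $m=1$ gives $(M,\alpha,\beta_I,\beta_C)=(8,2,2,1)$. These are the parameters of the example in [1], and one code now repairs all six nodes.

## V. Conclusion and Future Work

The exact-repair tradeoff of cluster and hierarchical DSSs has been determined when $d=k$ and the common cluster size divides $k+1$. It does not depend on the number of clusters, and one code is optimal for all levels of traffic at once. For $\beta_I\ge\alpha$, the tradeoff has also been determined for arbitrary layouts with $d=k$, and for linear codes with $d\ge k$ and a common cluster size dividing $d+1$.

For $\beta_I<\alpha$, this paper does not settle the cases $d>k$ or $R\nmid k+1$, nor systems with separate nodes. It also leaves open whether Theorem 3(ii) holds for nonlinear codes. The case $R=1$ of that question is the general homogeneous exact-repair problem.

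## References

[1] J. Wang, T. Wang and Y. Luo, "Storage and repair bandwidth tradeoff for distributed storage systems with clusters and separate nodes," arXiv:1803.04725.

[2] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright and K. Ramchandran, "Network coding for distributed storage systems," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010.

[3] J. Sohn, B. Choi, S. W. Yoon and J. Moon, "Capacity of clustered distributed storage," arXiv:1710.02821.

[4] J. Wang, T. Wang, Y. Luo and K. W. Shum, "Capacity of distributed storage systems with clusters and separate nodes," arXiv:1901.03000.

[5] J. Sohn, B. Choi and J. Moon, "Explicit constructions of MBR and MSR codes for clustered distributed storage," arXiv:1801.02287.

[6] N. Prakash, V. Abdrashitov and M. Médard, "The storage vs repair-bandwidth trade-off for clustered storage systems," arXiv:1701.04909.

[7] H. Hou, P. P. C. Lee, K. W. Shum and Y. Hu, "Rack-aware regenerating codes for data centers," arXiv:1802.04031.

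[8] A. Patra and A. Barg, "Generalized regenerating codes and node repair on graphs," arXiv:2405.11714.

[9] C. Tian, B. Sasidharan, V. Aggarwal, V. A. Vaishampayan and P. V. Kumar, "Layered exact-repair regenerating codes via embedded error correction and block designs," *IEEE Trans. Inf. Theory*, vol. 61, no. 4, 2015.

[10] M. Elyasi and S. Mohajer, "Determinant coding: A novel framework for exact-repair regenerating codes," *IEEE Trans. Inf. Theory*, vol. 62, no. 12, 2016.

[11] M. Elyasi and S. Mohajer, "Cascade codes for distributed storage systems," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[12] I. Duursma, X. Li and H.-P. Wang, "Multilinear algebra for distributed storage," *SIAM J. Appl. Algebra Geom.*, vol. 5, 2021.

[13] I. M. Duursma, "Shortened regenerating codes," *IEEE Trans. Inf. Theory*, vol. 65, no. 2, 2019.

[14] C. Tian, "Exact storage–repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes," arXiv:2611.40189.

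[15] C. Tian, "Exact storage–repair-bandwidth tradeoff for linear exact-repair regenerating codes," arXiv:2612.41270.

[16] I. Tamo and A. Barg, "A family of optimal locally recoverable codes," *IEEE Trans. Inf. Theory*, vol. 60, no. 8, 2014.

[17] G. M. Kamath, N. Prakash, V. Lalitha and P. V. Kumar, "Codes with local regeneration and erasure correction," *IEEE Trans. Inf. Theory*, vol. 60, no. 8, 2014.
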